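# An efficiency bound for negatively biased estimators of the mean of the squared functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparametric regression with equally spaced design and independent, identically distributed errors, the lag statistics of Park (2009) never overestimate the mean of the squared functions on average, however rough the mean function is. We ask how small the variance of an estimator with this property can be when the error distribution is unknown. The answer is the value of an obstacle problem. We construct one estimator that has nonpositive bias at every sample size and achieves this value asymptotically. For the latter it suffices that the mean function be Hölder continuous of order above 1/4 and that the errors have a moment of order above two. For estimators whose bias is also $o(n^{-1/2})$, we prove a matching lower bound. It holds pointwise on a dense class of error distributions, and in a local minimax sense at the others. For a class that includes Student and logistic errors, the bound equals the Fisher information bound exactly when an explicit amplitude condition holds.

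*Keywords:* Adaptive estimation, difference-based estimator, mean of the squared functions, negative bias, nonparametric regression, SNR.

## 1. Introduction

Let the observations follow the model

$$Y_i=f(x_i)+W_i=f_i+W_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

where the errors are independent copies of a variable $W$ with unknown law $P$. We assume throughout that $P$ belongs to the class $\mathcal P$ of laws with mean zero, variance $\sigma^2>0$ and a finite absolute moment of some order above two. The target is the numerator of the signal to noise ratio (SNR),

$$Q=\frac1n\sum_{i=1}^n f_i^2 .$$

Write $a_1=\int_0^1f$ and $a_2=\int_0^1f^2$.

Park (2009) introduced the statistics

$$Q_k=\frac1n\sum_{i=1}^nY_i^2-\frac1{2(n-k)}\sum_{i=k+1}^n(Y_i-Y_{i-k})^2$$

and observed that $EQ_k\le Q$. This inequality needs no smoothness: a rough mean function can hide signal from $Q_k$, but cannot inflate its expectation beyond $Q$. Combining the lags by the method of Tong and Wang (2005), he obtained an estimator whose mean squared error has leading term $4\sigma^2a_2/n$ for smooth $f$ and symmetric errors with four moments.

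For non-normal errors, the theory of adaptive estimation (Stone, 1975; Bickel, 1982; Schick, 1993) suggests the smaller constant

$$V_0(f,P)=4a_1^2\sigma^2+4(a_2-a_1^2)/I, \tag{1.2}$$

where $I\in(0,\infty]$ is the Fisher information of $P$ for location. That theory does not control the sign of the bias when smoothness fails. How much of the improvement is available to an estimator that keeps Park's inequality?

We show that, among such estimators with asymptotically negligible bias, the locally minimax constant is a quantity $V(f,P)$ between $V_0(f,P)$ and $4\sigma^2a_2$. Its position depends on the strength of the signal. Some improvement is possible for every non-normal $P$ and nonconstant $f$, and all of it is available in the limit of weak signals. For infinitely divisible errors, the relative improvement disappears in the limit of strong signals.

The smoothness threshold 1/4 for quadratic functionals goes back to Bickel and Ritov (1988). For regression see Doksum and Samarov (1995) and Huang and Fan (1999). Cai and Zhou (2009) obtained optimal rates for $\int f^2$ under unknown symmetric errors, and Young, Shah and Samworth (2026) adapt to the error law in estimating $f$ itself. One-sided inference without smoothness was developed by Donoho (1988); see also Zhang and Janson (2020). Our lower bound is a one-sided relative of the bounds for unbiased estimators of Barankin (1949) and Hansen (2022). It uses a cone of perturbations, as in Rieder (2000). To our knowledge, the bound $V$ and its attainability are new.

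Section 2 defines the bound and the estimator. Section 3 states the asymptotic results, Section 4 works out three error laws, and Section 5 is a discussion. The proofs of the theorems are in the Appendix.

## 2. Negatively biased estimators of the mean of the squared functions

We call an estimator $T_n$ *negatively biased* if

$$E_{f,P}T_n\le Q\quad\text{for all }(f_1,\dots,f_n)\in\mathbb R^n\text{ and all }P\in\mathcal P .$$

### 2.1. The variance bound

Let $\mathcal C$ be the space of smooth, compactly supported functions $\chi$ on $[0,1]\times\mathbb R$ such that $\int_0^1\chi(x,w)\,dx=0$ for every $w$. Call $\chi$ *feasible* for $P$ if

$$E\chi(x,W+\delta)-E\chi(x,W)\le\delta^2\quad\text{for all }x\in[0,1],\ \delta\in\mathbb R. \tag{2.1}$$

Define

$$v(\chi)=\int_0^1\operatorname{Var}\{2f(x)W+\chi(x,W)\}\,dx,\qquad V(f,P)=\inf\{v(\chi):\chi\in\mathcal C\text{ feasible}\}. \tag{2.2}$$

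The function $\chi$ is a correction to the usual influence function $2f(x)w$. Adding $\delta$ to one value $f_i$ changes $nQ$ by $2f_i\delta+\delta^2$. The usual influence function accounts for $2f_i\delta$, and (2.1) allows the correction to use at most the remaining $\delta^2$.

Primes denote derivatives in $w$. Put

$$D_\delta\chi(x,w)=\int_0^1(1-u)\chi''(x,w+u\delta)\,du .$$

By Taylor's formula, (2.1) is equivalent to $E\chi'(x,W)=0$ and $ED_\delta\chi(x,W)\le1$ for all $x$ and $\delta$.

### 2.2. The estimator

Let
$$m=\lceil\log n\rceil,\quad L=\log m,\quad N=\lfloor n/m\rfloor,\quad n'=Nm,\quad J=\lceil n^{1/4}\rceil .$$
Divide the first $n'$ indices into consecutive blocks $B_1,\dots,B_N$ of length $m$. For $i\in B_b$ put $t_i=b/N$ and $R_i=Y_i-\bar Y_b$, where a bar denotes a block average. Define

$$Q_B=\frac1n\sum_{i\le n'}\Big(Y_i^2-\frac m{m-1}R_i^2\Big),\qquad C(\chi)=\frac1n\sum_{i\le n'}\chi(t_i,R_i).$$

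The statistic $Q_B$ is a blockwise version of $Q_k$. We correct it by $C(\chi)$ and, following an idea of Bickel (1982), choose $\chi$ from a negligible part of the sample.

Fix a sequence in $\mathcal C$ that contains $0$ and, for each integer $K$, contains a $C^3$-dense subset of the members of $\mathcal C$ supported in $|w|\le K$. Let $\mathcal C_n$ consist of the terms of this sequence that are supported in $|w|\le L$ and for which $\chi,\chi',\chi'',\chi'''$ and $\partial_x\chi$ are bounded by $L$.

Draw $i_1,\dots,i_J$ independently and uniformly from $\{1,\dots,n'\}$. Let $\hat G$ be the empirical law of $R_{i_1},\dots,R_{i_J}$, and set

$$\hat v(\chi)=\frac1J\sum_{j=1}^J\Big\{4Y_{i_j}\int w\chi(t_{i_j},w)\,d\hat G(w)+\operatorname{Var}_{\hat G}\chi(t_{i_j},\cdot)\Big\}.$$

Consider the $\chi\in\mathcal C_n$ that satisfy, for all $x$ and $\delta$,

$$\Big|\int\chi'(x,w)\,d\hat G(w)\Big|\le 1/L, \tag{2.3}$$

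$$\int D_\delta\chi(x,w)\,d\hat G(w)\le1-1/L . \tag{2.4}$$

Let $\hat\chi$ be the first of these at which $\hat v$ is within $1/L$ of its infimum over them. The estimator is

$$\hat Q=Q_B+\min\{C(\hat\chi),\,n^{-1/4}\}-n^{-2/3}. \tag{2.5}$$

We use (2.5) for $n\ge n_0$, where $n_0$ is an absolute constant fixed in the proof, and put $\hat Q=Q_1$ for $2\le n<n_0$.

**Theorem 2.1** The estimator $\hat Q$ is negatively biased for every $n\ge2$.

Averaging $\hat Q$ over the sampled indices removes the randomization. This preserves the bias and does not increase the variance.

## 3. Asymptotic results

In this section and the next, $f$ is a fixed Riemann integrable function such that

$$\sum_{i=2}^n(f_i-f_{i-1})^2=O(n^\beta)\quad\text{for some }\beta<1/2. \tag{3.1}$$

This covers Hölder functions of order above 1/4 and functions of bounded variation. The exponent 1/2 is the point at which the bias of $Q_1$ ceases to be negligible.

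**Theorem 3.1** For every $P\in\mathcal P$,

$$\sqrt n\,\operatorname{Bias}(\hat Q)\to0,\qquad \limsup_{n\to\infty}n\operatorname{MSE}(\hat Q)\le V(f,P).$$

If constraint (2.4) is omitted, the same statements hold with $V_0(f,P)$ in place of $V(f,P)$, but Theorem 2.1 no longer applies.

No density or symmetry is assumed in Theorem 3.1. For the lower bound, call $P$ *regular* if it has a positive $C^1$ density $p$, its score $\ell=-p'/p$ lies in $L^2(P)$, and for some constant $K$

$$S_\delta=\frac{p(\cdot-\delta)}{p}-1-\delta\ell\quad\text{satisfies}\quad\|S_\delta\|_{L^2(P)}\le K\delta^2\ \text{ for all }\delta. \tag{3.2}$$

This condition requires heavy tails. Let $d$ be the quadratic Wasserstein distance.

**Theorem 3.2** Let $T_n$ be negatively biased estimators and let $P\in\mathcal P$.

1. If $P$ is regular and $\sqrt n\operatorname{Bias}(T_n)\to0$ at $(f,P)$, then $\liminf n\operatorname{Var}(T_n)\ge V(f,P)$.
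2. Every rescaled Student $t_3$ law is regular, and so is its convolution with $P$. In particular, regular laws are dense in $(\mathcal P,d)$.
3. If $\sqrt n\operatorname{Bias}(T_n)\to0$ at $(f,P')$ for each $P'$ in a neighbourhood of $P$ in $(\mathcal P,d)$, then
$$\lim_{\epsilon\downarrow0}\ \sup_{P'\in\mathcal P:\ d(P',P)\le\epsilon}\ \liminf_{n\to\infty}\ n\operatorname{MSE}_{f,P'}(T_n)\ \ge\ V(f,P).$$
Equality holds for $T_n=\hat Q$.

The last theorem compares $V$ with the two classical constants.

**Theorem 3.3** Let $P\in\mathcal P$ and $a_2>a_1^2$.

1. We have $V_0(f,P)\le V(f,P)\le4\sigma^2a_2$. The second inequality is an equality if and only if $P$ is normal.
2. The ratio $V(Af,P)/A^2$ is nondecreasing in $A>0$ and tends to $V_0(f,P)$ as $A\downarrow0$.
3. If $P$ is infinitely divisible, this ratio tends to $4\sigma^2a_2$ as $A\to\infty$.
4. Suppose that $P$ has a smooth positive density with $\ell'$ and $\ell''$ bounded, and put $\Lambda(\delta)=E\ell(W+\delta)/I$. Then $V(f,P)=V_0(f,P)$ if and only if, for almost every $x$,
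$$2\{f(x)-a_1\}\{\Lambda(\delta)-\delta\}\le\delta^2\quad\text{for all }\delta. \tag{3.3}$$

For symmetric $P$ the function $\Lambda$ is odd, and (3.3) becomes

$$\operatorname*{ess\,sup}|f-a_1|\le A_*:=\inf_{\delta>0}\frac{\delta^2}{2|\delta-\Lambda(\delta)|}.$$

## 4. Examples

By Lemma A.1 below, compact support in (2.2) may be replaced by boundedness of $\chi'$ and $\chi''$.

*Student errors.* The $t_3$ law with unit variance has density $(2/\pi)(1+w^2)^{-2}$, characteristic function $(1+|t|)e^{-|t|}$ and $I=2$. Its score is $4w/(1+w^2)=4\int_0^\infty e^{-t}\sin(tw)\,dt$. Hence

$$\Lambda(\delta)=\frac{2\delta(8+\delta^2)}{(4+\delta^2)^2},\qquad A_*=\min_{\delta>0}\frac{(4+\delta^2)^2}{2\delta(6+\delta^2)}\approx1.570,$$

with the minimum at $\delta^2=\sqrt{33}-3$.

Take Park's test functions $5\sin(2\pi x)$ and $5\sin(4\pi x)$, with $t_3$ errors of standard deviation $\sigma$. A negatively biased estimator with negligible bias can halve the constant $4\sigma^2a_2$ exactly when $\sigma\ge5/A_*\approx3.18$. At his noise level $\sigma=4$ the constant falls from 800 to 400. At his levels $0.5$ and $1.5$ it can be reduced, but not halved.

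*Uniform errors.* If $\theta$ is smooth and periodic, with period equal to the length of the support, then $E\theta(W+\delta)$ is constant (cf. Lehmann and Scheffé, 1950). Thus $\chi=-2\tilde g(x)\theta(w)$ is feasible for every smooth $\tilde g$ with integral zero. Letting $\theta\to w$ in $L^2(P)$ and $\tilde g\to f-a_1$ in $L^2$ gives

$$V(f,P)=V_0(f,P)=4a_1^2\sigma^2$$

at every amplitude. So Theorem 3.3(3) does not extend to all laws.

*Poisson errors.* If $W+\lambda$ is Poisson with mean $\lambda$, then

$$V(f,P)=\lambda\int_0^1\min(2f+1,\tau)^2,\qquad\text{where }\tau\text{ solves }\int_0^1\min(2f+1,\tau)=2a_1. \tag{4.1}$$

To see this, let $\chi$ be feasible and put $c(x)=E\chi(x,W+1)-E\chi(x,W)$. Then $c\le1$, $\int c=0$ and $E\{W\chi(x,W)\}=\lambda c(x)$. By the Cauchy–Schwarz inequality, $v(\chi)\ge\lambda\int(2f+c)^2$. The minimum of this expression over such $c$ is (4.1).

Conversely, choose a smooth $\rho$ with $0\le\rho(\delta)\le\delta^2$ and $\rho(1)=1$, equal to $0$ for $\delta\le0$ and to $\delta$ for $\delta\ge2$. Put

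$$\theta(w)=e^\lambda\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\rho(w+\lambda+j).$$

Then $E\theta(W+\delta)=\rho(\delta)$, and $\theta(W)=W$ almost surely. For smooth $c\le1$ with $\int c=0$, the function $c(x)\theta(w)$ is therefore feasible and has $v=\lambda\int(2f+c)^2$. Periodic mollification of the minimizing $c$ proves (4.1).

## 5. Discussion

The gain over $4\sigma^2a_2$ depends on the errors having a common law. Suppose negative bias is required for all independent errors with laws in $\mathcal P$. The second perturbation in the proof of Theorem 3.2 can then be applied on any subinterval. This forces the influence function to be $2f(x)w$, so the bound is $4\sigma^2a_2$, which $Q_B$ attains.

Theorem 2.1 is a finite-sample statement, whereas Theorem 3.1 is pointwise and asymptotic. The tuning constants in Section 2.2 were chosen for the proofs, and we make no claim about performance at moderate $n$. A practical algorithm, and the corresponding theory of lower confidence limits for the SNR, are left for further work.

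## APPENDIX

### *Proof*

Write $g=f-a_1$.

**Lemma A.1**

(a) The infimum in (2.2) is unchanged if compact support is replaced by boundedness of $\chi'$ and $\chi''$.

(b) $V(f,\cdot)$ is upper semicontinuous on $(\mathcal P,d)$.

(c) $V(f,P*P')\ge V(f,P)$ for $P,P'\in\mathcal P$.

(d) $V_0(f,P)=\inf\{v(\chi):\chi\in\mathcal C,\ E\chi'(x,W)=0\text{ for all }x\}$.

*Proof.* Fix $\zeta\in C_c^\infty(\mathbb R)$ with $E\zeta'(W)=1$. Suppose that $d(P_k,P)\to0$ and that $\chi_k\in\mathcal C$ satisfy

$$\sup_x|E_k\chi_k'|\to0,\qquad\limsup_k\ \sup_{x,\delta}E_kD_\delta\chi_k\le1,$$

where $E_k$ refers to $P_k$. Put $b_k(x)=E_k\chi_k'(x,W)/E_k\zeta'(W)$. Then $b_k\to0$ uniformly and $\int b_k=0$. For suitable $\lambda_k\to1$, the functions $\lambda_k(\chi_k-b_k\zeta)$ are feasible for $P_k$. Taking $\chi_k$ equal to a fixed function feasible for $P$ proves (b).

For (a), take $P_k=P$ and $\chi_k=\chi(x,w)\omega(w/k)$, where $\omega$ is a smooth cutoff equal to one on $[-1,1]$. The derivatives $\chi_k'$ and $\chi_k''$ are uniformly bounded and agree with those of $\chi$ on $|w|\le k$. Hence $E\chi_k'\to0$ and $ED_\delta\chi_k\to ED_\delta\chi$, uniformly in $x$ and in bounded $\delta$. For large $\delta$ use $|D_\delta\chi_k|\le2\sup|\chi_k'|/|\delta|$. Finally, $v(\chi_k)\to v(\chi)$ by dominated convergence.

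For (c), let $\chi$ be feasible for $P*P'$ and let $Z\sim P'$. Then $E\chi(x,w+Z)$ is feasible for $P$ in the sense of (a). Conditioning on $W$ shows that its value of $v$ is no larger.

For (d), the condition $\int\chi\,dx=0$ gives

$$v(\chi)=4a_1^2\sigma^2+\int_0^1\operatorname{Var}\{2g(x)W+\chi(x,W)\}\,dx. \tag{A.1}$$

We use the variational formula $1/I=\inf\{E\theta^2:\theta\in C_c^\infty,\ E\theta'=1\}$ (Huber, 1981, Section 4.4). By truncation it implies $\operatorname{Var}\theta\ge(E\theta')^2/I$ for smooth $\theta$ with bounded derivative. Thus $v(\chi)\ge V_0$ when $E\chi'=0$.

Conversely, take $\chi=2\tilde g(x)\{\theta(w)-\zeta(w)\}$. Here $\theta$ nearly attains $1/I$, the function $\zeta$ is chosen close to $w$ in $L^2(P)$, and $\tilde g$ is a smooth approximation of $g$ with integral zero. □

*Negative bias (Theorem 2.1).* Let $f_1,\dots,f_n$ be arbitrary. In this part, "large $n$" means $n\ge n_0$ for an absolute constant $n_0$. Put $\delta_i=f_i-\bar f_b$ for $i\in B_b$, and let

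$$\Delta=\frac1n\sum_{i\le n'}\delta_i^2,\qquad U=W_1-\bar W_1 .$$

Then $R_i$ has the law of $U+\delta_i$. Since

$$Q_B=\frac1{n(m-1)}\sum_b\ \sum_{i\ne j\in B_b}Y_iY_j, \tag{A.2}$$

we have

$$EQ_B=\frac1n\sum_{i\le n'}f_i^2-\frac m{m-1}\Delta\le Q-\Delta. \tag{A.3}$$

The $\delta_i$ sum to zero in each block. For fixed $\chi\in\mathcal C_n$, Taylor's formula therefore gives

$$\mu(\chi):=EC(\chi)=\frac mn\sum_bE\chi(b/N,U)+\frac1n\sum_{i\le n'}\delta_i^2\,ED_{\delta_i}\chi(t_i,U). \tag{A.4}$$

The first term has absolute value at most $mL/n$, because $\int\chi\,dx=0$ and $|\partial_x\chi|\le L$.

Let $G$ be the average of the laws of the $R_i$. Fix a half-line $\Omega$. Given the data, $\hat G(\Omega)$ is an average of $J$ independent indicators. Its conditional mean is an average of $N\ge J$ independent block variables with values in $[0,1]$. Two applications of Hoeffding's inequality give

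$$\Pr\{|\hat G(\Omega)-G(\Omega)|>u\}\le4e^{-Ju^2/2}.$$

Take $u=n^{-1/10}$ and apply this to the open and closed half-lines ending at the quantiles of $G$ of orders $u,2u,\dots$. For large $n$, the event $\mathcal E$ that the two distribution functions differ by at most $2u$ everywhere has probability at least $1-1/n$.

For $\chi\in\mathcal C_n$ and any $x,\delta$, let $h$ be one of the functions $\chi,\chi',\chi^2,w\chi,D_\delta\chi$ of $w$. Then $|h'|\le2L^2$ and $\int|h'|\le4L^3$. On $\mathcal E$, integration by parts gives, simultaneously for all these $h$,

$$\Big|\int h\,d\hat G-Eh(U)\Big|\le8L^3n^{-1/10}+2L^2(2\Delta)^{1/2}. \tag{A.5}$$

Let $Y^\circ$ be obtained from $Y$ by independently resampling the errors in each block that contains a sampled index. Then $Y^\circ$ has the law of $Y$ and is independent of $\hat\chi$. Marking statistics computed from $Y^\circ$ by the same symbol, we have

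$$\sup_{\chi\in\mathcal C_n}|C(\chi)-C^\circ(\chi)|\le2JmL/n. \tag{A.6}$$

If $\Delta\ge n^{-1/4}$, the theorem follows from (2.5) and (A.3). Otherwise the right side of (A.5) is at most $1/L$ for large $n$. On $\mathcal E$, constraint (2.4) then shows that the selected function satisfies $ED_\delta\chi(x,U)\le1$ for all $x$ and $\delta$. By (A.4), $\mu(\hat\chi)\le mL/n+\Delta$ on $\mathcal E$. Since $\mu\le L$ always, (A.6) yields

$$EC(\hat\chi)\le\Delta+(2J+1)mL/n+L/n\le\Delta+n^{-2/3}$$

for large $n$. Together with (A.3), this gives $E\hat Q\le Q$. □

*Asymptotic bias (Theorem 3.1).* Now fix $f$ and $P$ as in Section 3. By (3.1) and the Cauchy–Schwarz inequality, $\Delta=O(m^2n^{\beta-1})$. Thus (A.3) and (A.4) give, uniformly on $\mathcal C_n$,

$$|EQ_B-Q|+|\mu(\chi)|=O(L\Delta+mL/n)=o(n^{-1/2}). \tag{A.7}$$

Put $\tilde Q=Q_B^\circ+C^\circ(\hat\chi)$. Given the sampled indices, $Q_B-Q_B^\circ$ is a sum of at most $J$ independent centred terms, each of variance $O(m/n^2)$. Also $|C(\chi)|\le L$, and Hoeffding's inequality gives $\Pr\{C(\chi)>n^{-1/4}\}\le\exp(-n^{1/3})$ eventually, uniformly on $\mathcal C_n$. With (A.6), these facts show that

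$$nE(\hat Q-\tilde Q)^2\to0. \tag{A.8}$$

Since $\hat\chi$ is independent of $Y^\circ$, (A.7) and (A.8) prove the assertion on the bias.

*Asymptotic variance (Theorem 3.1).* Define

$$v_n(\chi)=\frac1n\sum_{i\le n'}\operatorname{Var}\{2f_iW+\chi(t_i,W)\},\qquad M_n(\chi)=nE\{Q_B+C(\chi)-Q\}^2 .$$

By (A.2),

$$Q_B-EQ_B=\frac2n\sum_{i\le n'}f_iW_i-\frac{2m}{n(m-1)}\sum_{i\le n'}\delta_iW_i+\frac1{n(m-1)}\sum_b\sum_{i\ne j\in B_b}W_iW_j .$$

The last two terms have variances $O(\Delta/n)$ and $O(1/(nm))$. Since $n\operatorname{Var}C(\chi)\le mL^2$, we have $M_n=O(mL^2)$ uniformly on $\mathcal C_n$.

Suppose in addition that $\sup_x|E\chi'(x,W)|\le2/L$. Choose $r\in(2,4]$ with $E|W|^r<\infty$. Suppressing the argument $b/N$, let $X_b=\sum_{i\in B_b}\{\chi(R_i)-\chi(W_i)\}$. Taylor's formula gives

$$|X_b|\le L\sum_{i\in B_b}|\delta_i|+|\bar W_b|\,\Big|\sum_{i\in B_b}\chi'(W_i)\Big|+2mL|\bar W_b|^{r/2}.$$

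By the Marcinkiewicz–Zygmund inequality, $\|\bar W_b\|_r=O(m^{-1/2})$, and the sum of the $\chi'(W_i)$ has $L^q$ norm $O(m/L+L\sqrt m)$ for each fixed $q$. Hölder's inequality now gives

$$\frac1n\sum_bEX_b^2=O\big(mL^2\Delta+L^{-2}+L^2/m+L^2m^{1-r/2}\big)=o(1).$$

The $X_b$ are independent. With (A.7), we conclude that uniformly over such $\chi$

$$M_n(\chi)^{1/2}\le v_n(\chi)^{1/2}+o(1). \tag{A.9}$$

*Asymptotic mean squared error (Theorem 3.1).* Since $E|U-W_1|\le\sigma/\sqrt m$, (A.5) shows that on $\mathcal E$

$$\int h\,d\hat G-Eh(W)=O(L^2/\sqrt m)=o(1/L) \tag{A.10}$$

uniformly in $h$. By (2.3), inequality (A.9) therefore applies to $\hat\chi$ on $\mathcal E$.

Divide $(0,1]$ into $m$ equal intervals $\Omega$. The subsample averages of $|Y_i|$, $Y_i1(t_i\in\Omega)$ and $1(t_i\in\Omega)$ have variances $O(1/J)$. Let $\mathcal E'$ be the part of $\mathcal E$ on which all these averages are within $m^{-2}$ of their means. Chebyshev's inequality gives $\Pr(\mathcal E')=1-O(m^5/J)$.

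On $\mathcal E'$, replacing $\hat G$ by $P$ changes $\hat v$ by $O(L^3/\sqrt m)$. The functions $E\{W\chi(x,W)\}$ and $\operatorname{Var}\chi(x,W)$ of $x$ have bounds and Lipschitz constants $O(L^2)$. Approximating them by constants on each $\Omega$ gives, on $\mathcal E'$,

$$\sup_{\chi\in\mathcal C_n}|\hat v(\chi)-v_n(\chi)+v_n(0)|=O(L^3/\sqrt m)=o(1).$$

Let $\chi\in\mathcal C$ be feasible and let $0<\epsilon<1$. For large $n$ there is $\chi_n\in\mathcal C_n$ within $1/n$ of $(1-\epsilon)\chi$ in $C^3$. By (A.10), it satisfies (2.3) and (2.4) on $\mathcal E$. Hence, on $\mathcal E'$,

$$v_n(\hat\chi)\le v_n(\chi_n)+o(1)=v((1-\epsilon)\chi)+o(1).$$

By independence and (A.9),

$$nE(\tilde Q-Q)^2=EM_n(\hat\chi)\le v((1-\epsilon)\chi)+o(1)+O(m^6L^2/J).$$

Use (A.8), let $\epsilon\downarrow0$, and take the infimum over $\chi$. Without (2.4), the same argument applies to every $\chi\in\mathcal C$ with $E\chi'=0$, and Lemma A.1(d) gives the constant $V_0$. □

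*Lower bound (Theorem 3.2).* For part 1, pass to a subsequence along which $n\operatorname{Var}(T_n)$ converges to its lower limit $v_*$, which we may assume finite. Put $Z_n=\sqrt n(T_n-ET_n)$ and

$$\psi_n(x,w)=\sqrt n\,E(Z_n\mid W_i=w),\qquad (i-1)/n<x\le i/n .$$

In $\mathbb H=L^2(dx\otimes P)$, orthogonality gives $\|\psi_n\|^2\le EZ_n^2$. Along a further subsequence, $\psi_n$ converges weakly to some $\psi$ with $\|\psi\|^2\le v_*$ and $E\psi(x,W)=0$.

Consider a law for the data with likelihood ratio $\prod_i\{1+tn^{-1/2}s_i(W_i)\}$, where $t>0$ and the $s_i$ are centred with $\|s_i\|\le K_1$. Assume that the associated step functions converge to $s$ in $\mathbb H$. The terms of degree at least two in the product have total squared norm at most $e^{t^2K_1^2}-1-t^2K_1^2$. Under this law, $Z_n$ therefore has mean

$$t\langle\psi,s\rangle+O(t^2)+o(1),$$

where the $O(t^2)$ term is uniform in $n$ for $t\le1$.

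Suppose that this law is a finite mixture of models (1.1), whose average target $Q'$ satisfies $\sqrt n(Q'-Q)\to t\dot Q$. Negative bias and the assumption on the bias at $(f,P)$ bound the mean of $Z_n$ by $t\dot Q+o(1)$. Letting $n\to\infty$ and then $t\downarrow0$ gives

$$\langle\psi,s\rangle\le\dot Q. \tag{A.11}$$

We use two perturbations. First, for each $x_i$ in an interval $\Omega$, independently add $\delta$ to $f_i$ with probability $t/\sqrt n$. Then

$$s=1_\Omega(x)\{p(w-\delta)/p(w)-1\},\qquad \dot Q=\int_\Omega(2f\delta+\delta^2).$$

As $\Omega$ is arbitrary, for almost every $x$ and all rational $\delta$ we obtain

$$E\psi(x,W+\delta)\le2f(x)\delta+\delta^2. \tag{A.12}$$

The map $\delta\mapsto p(\cdot-\delta)/p$ is locally bounded in $L^2(P)$ and continuous when tested against $C_c(\mathbb R)$. It is thus weakly continuous, and (A.12) holds for all $\delta$.

Second, take $s_i=h$ for all $i$, with $h$ bounded and centred. After recentring the errors, this is a model (1.1) in which every $f_i$ is increased by $tn^{-1/2}E\{Wh(W)\}$. Hence $\dot Q=2a_1E\{Wh(W)\}$. Applying (A.11) to $\pm h$ gives $\int\psi(x,w)\,dx=2a_1w$.

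Thus $\chi=\psi-2f(x)w$ satisfies $\int\chi\,dx=0$, $v(\chi)\le v_*$, and (2.1) for almost every $x$. By (3.2), condition (2.1) is equivalent to

$$E\{\chi(x,W)\ell(W)\}=0,\qquad E\{\chi(x,W)S_\delta(W)\}\le\delta^2\ \text{ for all }\delta. \tag{A.13}$$

It remains to approximate $\chi$ in $\mathbb H$ by feasible members of $\mathcal C$. Average $\chi$ in $x$ over each of $k$ equal intervals and multiply by $1-\epsilon$. This gives $\chi_1,\dots,\chi_k\in L^2(P)$ that sum to zero and satisfy (A.13) with $(1-\epsilon)\delta^2$ on the right.

The functions in $C_c^\infty$ orthogonal to $\ell$ are dense in the hyperplane orthogonal to $\ell$. Approximate $\chi_1,\dots,\chi_{k-1}$ by such functions, and $\chi_k$ by minus their sum. Once all approximation errors are below $\epsilon/K$, inequality (3.2) shows that (A.13) holds for the approximations.

Finally, mollify periodically in $x$. This forms convex combinations and preserves the zero integral, so the result is a feasible member of $\mathcal C$. Each step can be made arbitrarily accurate in $\mathbb H$, and $v$ is continuous on $\mathbb H$. Hence $V(f,P)\le v_*$.

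For part 2, let $p(w)=(2/\pi)(1+w^2)^{-2}$. For $|\delta|\le1$, (3.2) holds because $|p''(w-u)|/p(w)$ is bounded for $|u|\le1$. For $|\delta|\ge1$, it holds because

$$\int\frac{p(w-\delta)^2}{p(w)}\,dw=\frac2\pi\int\frac{\{1+(w+\delta)^2\}^2}{(1+w^2)^4}\,dw$$

is a polynomial of degree four in $\delta$. Rescaling preserves regularity.

Let $Z$ have this density and be independent of $W$. The functions $\ell$ and $S_\delta$ for $W+\epsilon Z$ are the conditional expectations, given $W+\epsilon Z$, of those for $\epsilon Z$. So the law $P_\epsilon$ of $W+\epsilon Z$ is regular. It lies in $\mathcal P$, and $d(P_\epsilon,P)\le\epsilon$.

For part 3, apply part 1 at $P_\epsilon$ and use Lemma A.1(c). Equality for $\hat Q$ follows from Theorems 2.1 and 3.1 and Lemma A.1(b). □

*Properties of the bound (Theorem 3.3).* The inequalities in part 1 follow from Lemma A.1(d) and the choice $\chi=0$. Recall that $I\sigma^2\ge1$, with equality exactly for normal laws. In the normal case the three constants therefore coincide. Otherwise Lemma A.1(d) provides $\chi\in\mathcal C$ with $E\chi'=0$ and $v(\chi)<v(0)$. For small $t>0$ the function $t\chi$ is feasible, and $v(t\chi)<v(0)$ by convexity.

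For part 2, note that

$$V(Af,P)/A^2=\inf\{v(\chi):A\chi\text{ feasible}\},$$

with $v$ computed for $f$. As $A\downarrow0$ these sets increase to $\{\chi\in\mathcal C:E\chi'=0\}$, and Lemma A.1(d) applies.

For part 3, let $\nu$ be the Lévy measure of $P$ and $\sigma_0^2$ its Gaussian variance. Split $W$ into independent centred summands, one of which, $W^{(K)}$, contains the Gaussian part and the jumps of size at most $K$. Its variance $\sigma_K^2$ tends to $\sigma^2$ as $K\to\infty$.

Suppose that $A\chi$ is feasible, and put $H(x,\delta)=E\chi(x,W+\delta)-E\chi(x,W)$. Since $H\le\delta^2/A$ and $\int H\,dx=0$, we have $\int|H|\,dx\le2\delta^2/A$. Differentiating the Lévy–Khintchine formula and using Fourier inversion gives

$$E\{W^{(K)}\chi(x,W)\}=\sigma_0^2E\chi'(x,W)+\int_{|\delta|\le K}\delta H(x,\delta)\,\nu(d\delta).$$

The first term is zero. The Cauchy–Schwarz inequality against $f(x)W^{(K)}$ now yields

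$$v(\chi)^{1/2}a_2^{1/2}\sigma_K\ge2a_2\sigma_K^2-2K\sigma^2\sup|f|/A .$$

Take the infimum over $\chi$, let $A\to\infty$, and then let $K\to\infty$.

For part 4, boundedness of $\ell'$ gives $I<\infty$ and

$$p(w-\delta)^2/p(w)\le\exp(\delta^2\sup|\ell'|)\,p(w-2\delta).$$

Thus $\theta\mapsto E\theta(W+\delta)$ is continuous on $L^2(P)$. For feasible $\chi$, put $\psi=2g(x)w+\chi-E\chi(x,W)$. Integration by parts gives $E\{\psi(x,W)\ell(W)\}=2g(x)$, so by (A.1)

$$v(\chi)=V_0(f,P)+\|\psi-2g\ell/I\|_{\mathbb H}^2 .$$

If $V=V_0$, then along a subsequence of a minimizing sequence, $\psi(x,\cdot)\to2g(x)\ell/I$ in $L^2(P)$ for almost every $x$. Passing to the limit in $E\psi(x,W+\delta)\le2g(x)\delta+\delta^2$ gives (3.3).

Conversely, (3.3) is preserved when $g$ is replaced by a periodic mollification $\tilde g$. Then $\chi=2\tilde g(x)\{\ell(w)/I-w\}$ is feasible in the sense of Lemma A.1(a), and $v(\chi)\to V_0$ as $\tilde g\to g$ in $L^2$. □
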